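# Optimal convergence exponents of totally asynchronous PIAG under a moment bound on the delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex problems, the proximal incremental aggregated gradient (PIAG) method is known to converge at rate $O(1/\phi(k))$ when every delay is $O(k^b)$, where $\phi(k)=k^{1-b}$ for $b<1$ and $\phi(k)=\ln k$ for $b=1$. This rate has been stated to be order-optimal. We obtain faster rates for the same method under a weaker assumption. For $b<1$, we only bound the $q$th power mean of the delays over the workers, so that some gradients may be arbitrarily old. Let $\theta=\min(q,\log_2(1+\sqrt2))$. Among predetermined step-sizes and bounds that are uniform in the number of workers, the optimal exponent of $1/\phi$ is $\theta$ at a prescribed iteration, and $\min(\theta,2\theta/(1+\theta))$ if the bound must hold at all iterations. The known rate can therefore be improved by a power of $\phi$ exactly when $q>1$.

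## I. Introduction

In a large computing system, most workers answer promptly while a few fall far behind. Asynchronous methods are meant to make progress in spite of these stragglers. Yet their guarantees are usually expressed through the largest delay, and then they cannot distinguish one slow worker from a system in which all workers are slow.

For PIAG [1], Wu, Magnússon, Feyzmahdavian and Johansson [2], building on their work [3], proved the rate $O(1/\phi(k))$ for convex problems when all delays are at most $ak^b+c$. They also stated that this order cannot be improved. The averaged method in [4] tolerates unbounded delays, but its progress is counted in epochs during which every worker reports. Bounds in terms of the delay averaged over time are available for asynchronous SGD [5], [6], and momentum under delays is studied in [7]. These results concern other algorithms.

Without delays, occasional long steps accelerate gradient descent. The silver schedule of Altschuler and Parrilo [8] has error $O(N^{-p})$ after a prescribed number $N$ of steps, where $p=\log_2(1+\sqrt2)$. Bok and Altschuler [9] extended this to proximal gradient descent. For smooth problems, Zhang, Lee, Du and Chen [10] obtained the exponent $2p/(1+p)$ at all iterations. Both exponents are optimal [11], [12]. However, these upper bounds use exact gradients, and long steps are sensitive to gradient errors [13]. They apply to PIAG only if the master waits for the slowest worker before every step.

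This paper determines how much of the acceleration survives when such waiting is impossible. The contributions are as follows.

- We construct step-sizes that accelerate PIAG when only a power mean of the delays is bounded. The constants are independent of the number of workers.
- We prove that the resulting exponents are optimal for every order $q$ of the mean, both at a prescribed iteration and at all iterations.
- We identify two thresholds. Acceleration begins beyond $q=1$, and from $q=p$ on, stragglers no longer affect the exponent.

### Notation and Preliminaries

We write $\mathbb N_0=\{0,1,\dots\}$ and $\operatorname{prox}_r(x)=\arg\min_y\{r(y)+\frac12\|y-x\|^2\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Every convex $L$-smooth $f$ satisfies

$$f(x)\ge f(z)+\langle\nabla f(z),x-z\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(z)\|^2. \tag{1}$$

Throughout, $\rho=1+\sqrt2$ and $p=\log_2\rho\approx1.2716$.

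## II. Problem Statement

Consider the problem

$$\min_{x\in\mathbb R^d}\ P(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf^{(i)}. \tag{2}$$

Each $f^{(i)}$ is convex and $L_i$-smooth with $L_i>0$, and $r$ is proper, closed and convex. We assume that $P$ has a minimizer $x^\star$, and we set $P^\star=P(x^\star)$ and $L=\frac1n\sum_iL_i$. The *weight* of worker $i$ is $\pi_i=L_i/(nL)$, so the weights sum to one.

Given delays $\tau_k^{(i)}\in\{0,\dots,k\}$ and step-sizes $\gamma_k\ge0$, PIAG iterates

$$g_k=\frac1n\sum_{i=1}^n\nabla f^{(i)}\big(x_{k-\tau_k^{(i)}}\big),\qquad x_{k+1}=\operatorname{prox}_{\gamma_kr}(x_k-\gamma_kg_k). \tag{3}$$

As in [2], [3], zero step-sizes are allowed, and they leave the iterate unchanged. All our step-sizes are *predetermined*: they are deterministic and depend neither on the observed gradients nor on the realized delays.

## III. Main Result

We replace the largest delay in the model of [2] by a power mean.

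**Assumption 1.** For some $a\in(0,1)$, $b\in[0,1]$, $c\ge0$ and $q\in(0,\infty]$,

$$\Big(\sum_{i=1}^n\pi_i\big(\tau_k^{(i)}\big)^q\Big)^{1/q}\le ak^b+c,\qquad\forall k\in\mathbb N_0.$$

For $q=\infty$ the left side means $\max_i\tau_k^{(i)}$. For $q<\infty$ we require $b<1$.

The assumption becomes weaker as $q$ decreases:

- $q=\infty$ is the model of [2].
- $q=2$ bounds the root-mean-square delay.
- $q=1$ bounds the mean delay.

The case $b=1$, $q<\infty$ must be excluded, since a worker of weight $a^q$ could then remain silent forever.

### A. PIAG

Let $\phi(k)=k^{1-b}$ if $b<1$ and $\phi(k)=\ln k$ if $b=1$. Define

$$\theta=\min(p,q),\qquad\beta=\min\Big(\theta,\frac{2\theta}{1+\theta}\Big).$$

**Theorem 1.** Consider PIAG for problem (2) under Assumption 1.

(i) For every $\alpha\in(0,\beta)$, there is a step-size sequence for which

$$P(x_k)-P^\star\le\frac{CL\|x_0-x^\star\|^2}{\phi(k)^\alpha} \tag{4}$$

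holds for all $k\ge2$.

(ii) For every $\alpha\in(0,\theta)$ and $K\ge2$, there are step-sizes for which (4) holds at $k=K$.

The constant $C$ depends only on $a,b,c,q,\alpha$. The numbers $L\gamma_k$ depend only on these parameters and, in (ii), on $K$.

*Proof.* See Appendix A. ∎

Table I lists the exponents.

| order of the mean | all iterations ($\beta$) | prescribed iteration ($\theta$) |
|---|---|---|
| $0<q\le1$ | $q$ | $q$ |
| $1<q<p$ | $2q/(1+q)$ | $q$ |
| $p\le q\le\infty$ | $2p/(1+p)\approx1.1195$ | $p\approx1.2716$ |
| bound in [2] ($q=\infty$) | $1$ | $1$ |

*Table I: Delay moments and exponents of $1/\phi$.*

For every $q>1$, part (i) improves the convex rate in [2, Theorem 1]. For example, a bound on the root-mean-square delay gives $O(\phi(k)^{-1.119})$ at every iteration. Hence the optimality claim in [2, Theorem 3] fails for convex problems. Its proof relies on an $\Omega(1/N)$ lower bound for gradient descent, which does not hold for arbitrary step-sizes.

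One may also compare with waiting for all workers and applying [9]. For $q=\infty$ this already gives part (ii), even with $\alpha=p$. For $q<\infty$ and equal weights, the largest delay can be $n^{1/q}$ times the power mean, and waiting gives $O((n^{1/q}/\phi(K))^p)$. This is a good bound for small $n$, but it guarantees no progress when $n\ge\phi(K)^q$. Theorem 1 holds for all $n$ and all weights. Its schedules do contain pauses, but their lengths are independent of $n$, and stale gradients may enter every step after the first.

### B. Optimal convergence rate

Neither exponent can be increased in a bound that is uniform in $n$.

**Theorem 2.** Fix $a,b,c,q$ and $L$, and consider all instances of (2) and all delays satisfying Assumption 1.

(i) If $\alpha>\beta$, no predetermined sequence $\gamma_k\ge0$ and constant $C$ make (4) hold for all instances and all $k\ge2$.

(ii) There is $c'>0$ such that, for all $K\ge2$ and all predetermined step-sizes, some instance with $x_0\ne x^\star$ has $P(x_K)-P^\star\ge c'L\|x_0-x^\star\|^2\phi(K)^{-\theta}$.

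#### Proof of Theorem 2

By scaling, let $L=1$. All examples have $r=0$ and $L_i=1$.

**The limits involving $p$.** Let $\mathcal E_N$ be the worst-case value of $(f(x_N)-f(x^\star))/\|x_0-x^\star\|^2$ after $N$ steps of gradient descent with given step-sizes, over convex $1$-smooth functions in all dimensions. We use two known results.

- Every schedule satisfies $\mathcal E_N\ge c_0N^{-p}$, with an absolute constant $c_0>0$ [12, Theorem 1.1].
- No infinite non-negative schedule has $\mathcal E_N=O(N^{-\alpha})$ with $\alpha>2p/(1+p)$ [11].

Following [2], let $T_0=0$ and

$$T_{j+1}=1+\max\{k\in\mathbb N_0:\ k-ak^b-c\le T_j\}. \tag{5}$$

Take $n=1$ and $\tau_k^{(1)}=k-T_j$ for $k\in[T_j,T_{j+1})$. These delays are at most $ak^b+c$, and each interval acts as one gradient step. By Lemma 1 in Appendix A, there are $\Theta(\phi(k))$ such steps before iteration $k$. This proves (ii) for $q\ge p$, and (i) for $\alpha>2p/(1+p)$.

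From now on $q<\infty$, so $b<1$. Workers $2,\dots,n$ have $f^{(i)}=0$ and no delay. Assumption 1 then reads $\tau_k^{(1)}\le n^{1/q}(ak^b+c)$.

**The limit $q$.** With $n=\lceil(\phi(K)/a)^q\rceil$, we may take $\tau_k^{(1)}=k$ for all $k<K$. Let $x_0=0$, and let $f^{(1)}$ be either $(x-1)^2/2$ or $(x-2)^2/4$. Both have derivative $-1$ at $0$, so they produce the same $x_K$. This point is at distance at least $1/2$ from one of the two minimizers. For that function, $P(x_K)-P^\star\ge1/(16n)$ and $|x_0-x^\star|\le2$. This completes (ii), and proves (i) for $\alpha>\theta$.

**The limit $2q/(1+q)$.** Suppose that (4) holds for all instances and all $k\ge2$, with $\alpha>2q/(1+q)$. Put

$$\Gamma_k=\sum_{t<k}\gamma_t,\qquad u_k=(1+\Gamma_k)\phi(k)^{-\alpha/2}.$$

We first use examples with $n=1$ and no delays. In the manner of [14], let $f(x)=x^2/2$ for $x\le1$ and $f(x)=x-1/2$ for $x\ge1$. The start $x_0=1+2\Gamma_k$ gives $f(x_k)=x_0/2$. The start $x_0=1+\Gamma_{k-1}$ gives $x_k=1-\gamma_{k-1}$. Thus (4) yields

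$$1+2\Gamma_k\ge\frac{\phi(k)^\alpha}{2C},\qquad\gamma_{k-1}\le1+\sqrt{2C}\,u_k. \tag{6}$$

Applying (4) to $f(x)=y^2x^2/2$ shows that the polynomial $y\prod_{t<k}(1-y^2\gamma_t)$ is bounded in absolute value by $\sqrt{2C}$ on $[-1,1]$. Its third derivative at $0$ is $-6\Gamma_k$. Markov's inequality for polynomials, applied three times, gives $\Gamma_k=O(k^6)$.

By (6), $u_k\to\infty$, so infinitely many $K$ satisfy $u_K=\max_{2\le k\le K}u_k$. For each of them, choose an integer $n=\Theta(u_K)$ with $\gamma_k\le n$ for all $k<K$. Then

$$n=\Omega(\phi(K)^{\alpha/2}),\qquad\Gamma_K/n=\Theta(\phi(K)^{\alpha/2}),\qquad\ln n=O(\ln K).$$

Partition $\{0,\dots,K-1\}$ into $m=O(1+\phi(K)n^{-1/q})$ intervals on each of which $\phi$ varies by at most $(1-b)an^{1/q}$. By concavity of $\phi$, any $k'<k$ in the same interval satisfy $k-k'\le n^{1/q}ak^b$. Since $\alpha>2q/(1+q)$, we have $m=o(\phi(K)^{\alpha/2})$.

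Cut each interval greedily into full windows, whose step-sizes sum to a number in $[20n,21n]$, and at most one remaining window with a smaller sum. There are at least $\Gamma_K/(21n)-m$ full windows. Use $n$ workers, and throughout each window let worker 1 supply the gradient at the first iterate of that window. These delays satisfy Assumption 1.

For $f^{(1)}(x)=\lambda x^2/2$ with $\lambda\in(0,1]$ and $x_0=1$, we get $x_K=\prod_j(1-\lambda y_j)$, where $ny_j$ is the step-size sum of window $j$. The integral

$$\int_0^1\ln|1-\lambda y|\,d\lambda=(1-1/y)\ln|y-1|-1,$$

extended continuously to $y=0,1$, is at least $-2$ for $y\ge0$ and at least $1$ for $y\ge20$. Hence

$$\int_0^1\ln(\lambda x_K^2)\,d\lambda\ge-1+2\Big(\frac{\Gamma_K}{21n}-3m\Big)=\Omega(\phi(K)^{\alpha/2}).$$

For suitable $\lambda=\lambda(K)$, the error $\lambda x_K^2/(2n)$ therefore tends to infinity along these $K$. This contradicts (4). ∎

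## IV. Conclusion

We have determined the optimal convergence exponents of PIAG with predetermined step-sizes on convex problems, for every power-mean bound on the delays. Any moment above the first permits acceleration, and a moment of order $\log_2(1+\sqrt2)$ gives the same exponents as a bound on the largest delay. We have not decided whether the endpoints $\alpha=\theta$ and $\alpha=\beta$ are attained for finite $q$. The non-convex, proximal PL and block-coordinate results of [2] are not treated here.

## Appendix

### A. Proof of Theorem 1

By scaling, let $L=1$. Nonzero steps will be taken only at the iterations $T_j$ in (5), which we call *rounds*.

**Lemma 1.** For $k\ge2$, the number of rounds $T_j<k$ is $\Theta(\phi(k))$. Moreover, there is $c_1=c_1(a,b,c,q)>0$ such that, for $j'<j$, the workers with $\tau^{(i)}_{T_j}\ge T_j-T_{j'}$ have total weight at most $c_1(j-j')^{-\theta}$.

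**Blocks.** We build schedules by joining two shorter schedules with a middle step, a device from [8], [15], [16]. A *block* $I$ of length $H_I$ is one of the following:

- a *leaf*, which is a single step of size $H_I\in(0,1]$;
- a *join* $(I',h,I'')$, which consists of a block $I'$ of length $A$, a middle step of size $h\ge0$, and a block $I''$ of length $B>h$. Here $H_I=A+h+B$, and the middle step is omitted if $h=0$.

A block is thus a binary tree. We write $J\subseteq I$ if $J$ is a node of this tree, allowing $J=I$. For a leaf, let $C_I=H_I$ and $\sigma_I=1$. For a join, let

$$\kappa_I=\sqrt{\frac{H_I+A}{B-h}},\qquad C_I=\kappa_IC_{I''},\qquad\sigma_I=1+\frac{A^2}{H_I^2}\sigma_{I'}+\frac{\kappa_I^2B^2}{H_I^2}\sigma_{I''}.$$

The number $C_I$ measures how well the block controls the subgradient at its last iterate, and $\sigma_I$ measures how much it amplifies errors.

For $\Lambda\ge2$, a block is *$\Lambda$-stable* if every root-to-leaf path has at most $\Lambda$ nodes and every join $I$ in it satisfies

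$$\sigma_I\le\Lambda,\quad\kappa_I\le\Lambda,\quad H_I/\Lambda\le C_{I'}\le H_I,\quad\kappa_Ih\le(1-1/\Lambda)C_{I'}. \tag{7}$$

**Runs.** Number the nonzero steps of PIAG by $t=0,1,\dots$. Step $t$ has size $h_t$ and maps $w_t$ to $w_{t+1}$. It uses the gradient $\bar g_t=\frac1n\sum_i\nabla f^{(i)}(w_{t_i})$, where $t_i\le t$ counts the nonzero steps preceding the iterate read by worker $i$.

Suppose that some consecutive steps form a block $G$. In a step $t$ of $G$, a worker with $t_i<t$ is *charged* to the smallest node that contains both steps $t_i$ and $t$. If step $t_i$ precedes $G$, the worker is charged to $G$. The run of $G$ is *$\nu$-fresh* if, in each step and for each node $I$, the workers charged to $I$ have total weight at most $\nu/H_I$.

**Lemma 2.** Let $G$ be $\Lambda$-stable, and let its run be $\Lambda^{-18}$-fresh with last iterate $z$. Suppose that the first iterate of $G$ and all earlier iterates are within distance $R$ of $x^\star$. Then:

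(a) $P(z)-P^\star\le R^2/H_G$.

(b) Every iterate $w$ of $G$ satisfies $\|w-x^\star\|^2\le(1+1/\Lambda)R^2$.

(c) If $I\subseteq G$ contains the last step of $G$, then every step $t$ of $I$ satisfies

$$P(w_{t+1})-P(z)\le65\Lambda^6(1+1/h_t)(C_I/C_G)^2R^2.$$

Lemma 2 is useful only if $\Lambda$ is a small power of the length. In a balanced tree with silver proportions, $\sigma$ grows as a fixed positive power of the length. The next lemma makes this power arbitrarily small at almost no cost in the number of steps.

**Lemma 3.** Let $s>1/p$ and $\epsilon\in(0,1]$. There is $c_2\ge2$ such that, for every $H\ge1$, some $c_2H^\epsilon$-stable block $\mathcal B(H)$ of length $H$ satisfies

$$H/2\le C_{\mathcal B(H)}\le H,\qquad\sum_{I\subseteq\mathcal B(H)}(1+H_I^s)\le c_2H^s,$$

and all its leaves and middle steps have size at least $1/c_2$.

The three lemmas are proved in Appendices B–D.

**Timing.** Fix $s>1/\theta$ and $\epsilon\in(0,1/4]$, and let

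$$\operatorname{gap}(H,\nu)=\lceil(2c_1H/\nu)^s\rceil.$$

Suppose that steps $t'$ and $t'+1$ are at least $\operatorname{gap}(H,\nu)$ rounds apart. By Lemma 1, in every step $t>t'$ the workers with $t_i\le t'$ then have weight at most $\nu/(2H)$.

In $\mathcal B(H)$, leaves and middle steps alternate. To *execute $\mathcal B(H)$ with tolerance $\nu\le1$*, we put $\operatorname{gap}(H_I,\nu)$ rounds on each side of the middle step of every join $I$. By Lemma 3, this takes $O((H/\nu)^s)$ rounds.

If $I$ is the smallest node containing steps $t_i<t$, then its middle step lies in $[t_i,t]$. Use the gap before that step if it equals $t$, and the gap after it otherwise. It follows that in each step such workers have weight at most $\nu/(2H_I)$.

**Part (ii).** Execute $\mathcal B(H)$ from round $T_0$ with tolerance $(c_2H^\epsilon)^{-18}$, and use zero step-sizes afterwards. Choose $s$ and $\epsilon$ so that $s(1+18\epsilon)\le1/\alpha$. The execution then takes at most $c_3H^{1/\alpha}$ rounds for a constant $c_3$. By Lemma 2(a), the final error is at most $\|x_0-x^\star\|^2/H$.

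Let $N=\Theta(\phi(K))$ be the number of rounds before $K$. If $N\ge c_3$, take $H=(N/c_3)^\alpha$. Otherwise $\phi(K)=O(1)$, and a single leaf of size $1$ suffices.

**Part (i).** As in [10], we concatenate blocks of growing length. Let $\mathcal B_j=\mathcal B(j)$, $\Lambda_j=c_4j^{8\epsilon}$ and $\nu_j=\Lambda_j^{-18}$, where $c_4\ge8/\epsilon$ is a large constant. Let $\operatorname{pow}(j)$ be the largest power of two dividing $j$.

Starting at $T_0$, execute $\mathcal B_1,\mathcal B_2,\dots$. Use tolerance $\nu_{4j}$ in $\mathcal B_j$, and put $\operatorname{gap}(c_4\,j\operatorname{pow}(j),\nu_{4j})$ rounds between $\mathcal B_j$ and $\mathcal B_{j+1}$.

For the analysis, put $G_1=\mathcal B_1$. For $N\ge2$, let $u$ be the power of two with $2u\le N<4u$. We assemble $\mathcal B_{u+1},\dots,\mathcal B_N$ into one block $G_N$ by joins with $h=0$, as follows. Given a group with indices in $(i,i+\ell]$ and $\ell\ge2$, let $2^l$ be the largest power of two not exceeding $\max(1,\epsilon\ell)$. Split the group after the multiple $j$ of $2^l$ that lies in $[i+2^l,i+2^{l+1})$, and recurse on both parts.

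*Stability.* The left part contains between $\epsilon\ell/2$ and $\max(1,2\epsilon\ell)\le\ell/2$ blocks. Hence a path contains at most $(2/\epsilon)\ln N$ new joins. The block lengths increase and differ by a factor of at most $4$, so $\lambda=A/H_I$ lies in $[\epsilon/8,\max(1/\ell,2\epsilon)]$. For a new join,

$$\kappa_I^2=\frac{1+\lambda}{1-\lambda}\le3,\qquad\frac{C_I}{H_I}=\sqrt{1-\lambda^2}\,\frac{C_{I''}}{B},\qquad\sigma_I=1+\lambda^2\sigma_{I'}+(1-\lambda^2)\sigma_{I''}.$$

Along a path the values of $\ell$ are distinct, so

$$\prod(1-\lambda^2)\ge(1-4\epsilon^2)^{(2/\epsilon)\ln N}\prod_{\ell\ge2}(1-\ell^{-2})\ge\tfrac12N^{-16\epsilon}.$$

Thus every group satisfies $N^{-8\epsilon}/3\le C_I/H_I\le1$ and $\sigma_I\le c_2N^\epsilon+(2/\epsilon)\ln N$. For large $c_4$, the block $G_N$ is $\Lambda_N$-stable for all $N$.

*Freshness.* A new join that splits after $j$ has $H_I\le\ell N\le(8/\epsilon)\,j\operatorname{pow}(j)$. Also, $H_{G_N}\le16\,u\operatorname{pow}(u)$, and $\nu_{4j}\le\nu_N$ for all $j\ge u$. The gaps inside $G_N$ therefore bound the weight charged to $I$ from within $G_N$ by $\nu_N/(2H_I)$. The gap after $\mathcal B_u$ bounds the additional weight charged to the root by $\nu_N/(2H_{G_N})$. So the run of $G_N$ is $\nu_N$-fresh.

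*The rate.* Apply Lemma 2(b) to the consecutive blocks $G_1,G_2,G_4,\dots$. Since $\prod_l(1+1/\Lambda_{2^l})<\infty$, all iterates stay within $R=O(\|x_0-x^\star\|)$ of $x^\star$.

Next, $H_{G_N}\ge N^2/8$ and $C_{\mathcal B_N}/C_{G_N}=O(N^{-1+8\epsilon})$. By Lemma 2(a) and (c), every iterate $w$ produced by a step of $\mathcal B_N$ satisfies

$$P(w)-P^\star=O(N^{-2+64\epsilon})R^2.$$

We have $\sum_{j\le N}\operatorname{pow}(j)^s\le\sum_{2^l\le N}N2^{l(s-1)}=O(N^{\max(1,s)+\epsilon})$. Hence the number of rounds before $\mathcal B_{N+1}$ begins is $O(N^{s+\max(1,s)+(144s+1)\epsilon})$. By Lemma 1, (4) holds for all $k\ge2$ with the exponent

$$\frac{2-64\epsilon}{s+\max(1,s)+(144s+1)\epsilon},$$

provided that $\epsilon<1/32$. This exponent tends to $\beta$ as $s\downarrow1/\theta$ and $\epsilon\downarrow0$. ∎

### B. Proof of Lemma 1

Definition (5) gives

$$aT_{j+1}^b+c<T_{j+1}-T_j\le aT_{j+1}^b+c+1. \tag{8}$$

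For $j\ge1$, it follows that $T_{j+1}\le(T_j+c+1)/(1-a)=O(T_j)$ and $T_{j+1}-T_j=\Theta(T_j^b)$. By the mean value theorem, $\phi(T_{j+1})-\phi(T_j)=\Theta(1)$. This proves the first claim.

If $q=\infty$, then by (8) no worker has $\tau_{T_j}^{(i)}\ge T_j-T_{j'}$. If $q<\infty$, then $b<1$ and

$$T_j-T_{j'}\ge T_j^b\big(\phi(T_j)-\phi(T_{j'})\big)=\Omega\big((j-j')(aT_j^b+c)\big).$$

Markov's inequality and Assumption 1 bound the weight in question by $O((j-j')^{-q})$. Since $q\ge\theta$, the second claim follows. ∎

### C. Proof of Lemma 2

We bound the delay errors by the movement of the iterates, and the movement by the slack in (7).

Put $\nu=\Lambda^{-18}$ and $S(x)=\operatorname{dist}(0,\partial P(x))$, which is finite at the output of every step. Let $z_I$ be the last iterate of $I$. Let $\Delta_I$ be the diameter of the set of iterates of $I$, including its first and last. In $\Delta_G$ we also include all earlier iterates.

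**Step 1: delay errors.** Define

$$Q_t(u)=f(w_t)+\langle\bar g_t,u-w_t\rangle+r(u),\qquad M_t=\min_u\Big\{Q_t(u)+\frac{\|u-w_t\|^2}{2h_t}\Big\}.$$

The minimum is attained at $w_{t+1}$. Consider the quantity

$$f^{(i)}(w_t)+\langle\nabla f^{(i)}(w_{t_i}),u-w_t\rangle-f^{(i)}(u).$$

By convexity at $w_{t_i}$ and smoothness, it is at most $\frac{L_i}2\|w_t-w_{t_i}\|^2$, as in the inexact oracle model of [17]. By convexity at $w_t$, it is also at most $L_i\|w_t-w_{t_i}\|\|u-w_t\|$.

A worker charged to $J$ has $\|w_t-w_{t_i}\|\le\Delta_J$. Freshness therefore gives, for $u\in\operatorname{dom}r$,

$$Q_t(u)-P(u)\le\delta_t(u):=\nu\sum_{J\ni t}\frac{\Delta_J}{H_J}\min(\Delta_J,\|u-w_t\|).$$

By strong convexity of the problem defining $M_t$,

$$2h_t(M_t-P(u))\le\|w_t-u\|^2-\|w_{t+1}-u\|^2+2h_t\delta_t(u). \tag{9}$$

For each node $I$, set

$$e_I=\nu\sum_{J\supseteq I}\frac{\Delta_J}{H_J},\qquad D_I=2\nu\sum_{J\subseteq I}\Delta_J^2+2H_Ie_I\Delta_I,\qquad X_I=\Lambda^2(D_I+H_I^2e_I^2).$$

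If $I$ is the smallest node containing step $t$, then $\|\bar g_t-\nabla f(w_t)\|\le e_I$. Use the first entry of the minimum in $\delta_t$ for $J\subseteq I$, and the second for the other nodes. This gives

$$2\sum_{t\in I}h_t\delta_t(u)\le D_I\quad\text{if $u$ is an iterate of $I$, or if $I=G$.} \tag{10}$$

**Step 2: a recursion over the tree.** Define

$$E_I=2\sum_{t\in I}h_t(M_t-P(z_I)),\qquad F_I=E_I-C_I^2S(z_I)^2.$$

First let $I$ be a leaf, with step $t$ of size $H\le1$ from $x$ to $z_I$. Put $v=z_I-x$, $\xi=\nabla f(z_I)-\nabla f(x)$ and $V=f(z_I)-f(x)-\langle\nabla f(x),v\rangle$. By (1), $0\le V\le\langle\xi,v\rangle-\frac12\|\xi\|^2$, and hence

$$\|v-H\xi\|^2\le\|v\|^2-2HV\le\Delta_I^2.$$

We have $E_I=\|v\|^2-2HV+2H\langle\bar g_t-\nabla f(x),v\rangle$. Optimality of the proximal step gives $HS(z_I)\le\|v-H\xi\|+He_I$. Together these imply

$$F_I\ge-4He_I\Delta_I-H^2e_I^2\ge-X_I. \tag{11}$$

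Now let $I=(I',h,I'')$ be a join. Write $y=z_{I'}$, and let $y^+$ be the first iterate of $I''$. Put $\Phi=2h(P(y)-M_t)$, where $t$ is the middle step, and put $\Phi=0$ if $h=0$. Then

$$\|y^+-y\|^2\le\Phi\le h^2(S(y)+e_I)^2. \tag{12}$$

The first inequality is (9) with $u=y$. The second holds because $Q_t(y)=P(y)$ and $Q_t$ has a subgradient of norm at most $S(y)+e_I$ at $y$.

Let $\Psi=P(y)-P(z_I)$. Sum (9) over the middle step and $I''$, once with $u=y$ and once with $u=z_I$, and add the results. The squared distances cancel, and (10) gives

$$(B-h)\Psi\ge E_{I''}-\Phi-D_I.$$

Since $E_I=E_{I'}-\Phi+E_{I''}+2(A+h)\Psi$ and $\kappa_I^2=1+2(A+h)/(B-h)$, we obtain

$$E_I\ge E_{I'}+\kappa_I^2(E_{I''}-\Phi-D_I).$$

Put $Y_I=H_I^2S(y)^2$ for joins and $Y_I=0$ for leaves. From (7), (12) and the inequality $(S+e)^2\le S^2/(1-1/\Lambda)+\Lambda e^2$,

$$C_{I'}^2S(y)^2-\kappa_I^2\Phi\ge\Lambda^{-3}Y_I-\Lambda H_I^2e_I^2.$$

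Because $\kappa_I\ge1$ and $\Phi\ge0$, it follows that

$$F_I\ge F_{I'}+\kappa_I^2F_{I''}+\Lambda^{-3}Y_I-X_I,\qquad E_{I'}-\Phi\ge F_{I'}-X_I. \tag{13}$$

Define multipliers by $W_G=1$, $W_{I'}=W_I$ and $W_{I''}=\kappa_I^2W_I$. They do not decrease down the tree. Set

$$\bar X_I=\sum_{J\subseteq I}W_JX_J,\qquad X=\bar X_G,\qquad Y=\sum_IW_IY_I,\qquad Z=\sum_IW_I\Delta_I^2.$$

Unrolling (11) and (13) gives $F_I\ge-\bar X_I/W_I$ and $E_G\ge\Lambda^{-3}Y-X$. Sum (9) over $G$ with $u=x^\star$ and use $D_G\le X$. This yields

$$2H_G(P(z)-P^\star)+\Lambda^{-3}Y\le R^2+2X. \tag{14}$$

**Step 3: movement.** Let $P_I$ be the least value of $P$ at an iterate of $I$. We claim that every initial partial sum of $2\sum_{t\in I}h_t(M_t-P_I)$ is at least $-\bar X_I/W_I$.

For a leaf, this follows from (11). For a join, a partial sum that ends within $I'$ is covered by induction. Otherwise, $I'$ and the middle step contribute at least $E_{I'}-\Phi\ge-\bar X_{I'}/W_I-X_I$, by (13). The remaining steps contribute at least $-\bar X_{I''}/W_{I''}\ge-\bar X_{I''}/W_I$, by induction. This proves the claim.

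Let $x$ be the first iterate of $I$. By the claim and (9), every iterate $w$ of $I$ satisfies

$$\|w-u\|^2\le\|x-u\|^2+2H_I\max(0,P(u)-P_I)+2\sum_{t\in I}h_t\delta_t(u)+\frac{\bar X_I}{W_I}. \tag{15}$$

For $I=G$ and $u=x^\star$, this gives

$$\|w-x^\star\|^2\le R^2+2X,\qquad\Delta_G^2\le4(R^2+2X). \tag{16}$$

Next apply (15) to the right child $I''$ of a join $I$, with $u=y$. Let $\varrho$ be the largest distance from $y$ to an iterate of $I''$. Convexity gives $P(y)-P_{I''}\le S(y)\varrho$, so

$$\varrho^2\le\Phi+2BS(y)\varrho+D_I+\bar X_{I''}/W_{I''}.$$

By (12) and Young's inequality, $\varrho^2\le4Y_I+4H_I^2e_I^2+2D_I+2\bar X_{I''}/W_{I''}$. Since $\Delta_{I''}\le2\varrho$ and $W_{I''}\le\Lambda^2W_I$,

$$W_{I''}\Delta_{I''}^2\le16(\Lambda^2W_IY_I+\bar X_I).$$

Every node lies on a chain of left children that starts at the root or at a right child. Such a chain has at most $\Lambda$ nodes, and $W_I\Delta_I^2$ does not increase along it. Moreover, $\sum_I\bar X_I\le\Lambda X$. Using (14), (16) and $\Lambda\ge2$, we conclude that

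$$Z\le\Lambda\big[4(R^2+2X)+16\Lambda^2Y+16\Lambda X\big]\le17\Lambda^6(R^2+2X). \tag{17}$$

**Step 4: combining the bounds.** The definition of $\sigma_J$ gives $\sum_{I\subseteq J}W_IH_I^2=\sigma_JW_JH_J^2$. By Cauchy–Schwarz, $e_I^2\le\nu^2\Lambda\sum_{J\supseteq I}\Delta_J^2/H_J^2$. Hence

$$U:=\sum_IW_IH_I^2e_I^2\le\nu^2\Lambda^2Z,$$

$$X\le\Lambda^2\big(2\nu\Lambda Z+2\sqrt{UZ}+U\big)\le5\nu\Lambda^3Z.$$

With (17), this gives $X\le85\Lambda^{-9}(R^2+2X)\le(R^2+2X)/(3\Lambda)$. Therefore $X\le R^2/(2\Lambda)$ and $Z\le26\Lambda^6R^2$. Parts (a) and (b) now follow from (14) and (16).

For (c), let $e=\|\bar g_t-\nabla f(w_t)\|$. Smoothness, the definition of $M_t$ and convexity give, respectively,

$$P(w_{t+1})\le M_t+e\Delta_I+\frac{\Delta_I^2}2,\qquad M_t\le Q_t(z)+\frac{\Delta_I^2}{2h_t},\qquad Q_t(z)\le P(z)+e\Delta_I.$$

We have $W_I\Delta_I^2\le Z$ and $W_Ih_t^2e^2\le U\le Z$. Thus $P(w_{t+1})-P(z)\le(\frac12+\frac5{2h_t})Z/W_I$. Finally, $I$ lies on the rightmost path of $G$, so $W_I=(C_G/C_I)^2$. ∎

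### D. Proof of Lemma 3

Since $\epsilon$ is arbitrary, it suffices to obtain $O(H^{2\epsilon})$-stability. Implicit constants depend only on $s$ and $\epsilon$.

Consider binary trees in which each internal node has a label $\lambda\in(0,1)$, and write $\mu=(1-\lambda)/(1+\lambda)$. The edge to the left child has *scale* $\lambda$ and *gain* $\lambda^2$. The edge to the right child has scale $\mu$ and gain $1$. Let $\ell_v$ and $\omega_v$ be the products of the scales and of the gains from the root to a node $v$.

**Step 1: a finite pattern.** We construct a tree $\mathcal T$ whose leaves satisfy

$$\sum_v\ell_v^s<1,\qquad\sum_v\omega_v\ell_v^\epsilon<1. \tag{18}$$

In this step we may assume $s<1$. Note that $s>1/p>3/4$.

A *$\zeta$-comb* is a tree in which all labels equal $\zeta\le1/4$ and all left children are leaves. Here $\mu\le e^{-2\zeta}$, so $\sum_{j\ge0}\mu^{jx}\le1/(\zeta x)$ for $x\in(0,1]$. The left leaves have scales $\zeta\mu^j$ and gain $\zeta^2$. The scale of the last leaf tends to zero as the comb grows. The leaves of a sufficiently long comb therefore satisfy

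$$\sum\ell^s\le2\zeta^{-1/4},\qquad\sum\omega\ell^\epsilon\le2\zeta/\epsilon.$$

Take the complete binary tree with $2^m$ leaves and all labels $1/\rho$, for which also $\mu=1/\rho$. Replace each leaf $v$ by such a comb with

$$\zeta_v=\frac\epsilon4\min\Big(1,\frac{2^{-m}}{\omega_v}\Big).$$

The second sum in (18) is then at most $\sum_v2\omega_v\zeta_v/\epsilon\le1/2$. Over the leaves of the complete tree,

$$\sum_v(2^m\omega_v)^{1/4}=\big[2^{1/4}(1+\rho^{-1/2})\big]^m\le2^m,$$

because the bracket is less than $1.96$. The first sum in (18) is thus at most

$$2\rho^{-ms}\sum_v\zeta_v^{-1/4}\le4(4/\epsilon)^{1/4}(2\rho^{-s})^m.$$

Since $\rho^s>2$, this is less than $1$ for large $m$.

**Step 2: iteration.** Start from a single node. As long as some leaf has $\ell_vH>1/2$, replace it by a copy of $\mathcal T$. The final tree has height $O(\ln2H)$, and its labels come from a fixed finite set. Its leaves satisfy $\ell_vH\le1/2$, and all its nodes satisfy $\ell_vH=\Omega(1)$.

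By (18), the contributions of successive generations of copies decay geometrically. Summing over all nodes gives $\sum_v\ell_v^s=O(1)$. In the same way, $\sum_{v\subseteq u}(\omega_v/\omega_u)(\ell_v/\ell_u)^\epsilon=O(1)$ for every node $u$. Since $\ell_v/\ell_u=\Omega(1/H)$,

$$\bar\sigma_u:=\sum_{v\subseteq u}\omega_v/\omega_u=O(H^\epsilon).$$

Choose $\Lambda_0=O(H^\epsilon)$ that bounds every $\bar\sigma_u$ and the number of nodes on every root-to-leaf path. Put $\eta=1/(4\Lambda_0^2)$.

**Step 3: step-sizes.** We assign sizes from the leaves upwards, fixing those of each subtree up to a common factor. The ratio $\vartheta_I=C_I/H_I$ does not depend on this factor, and it equals $1$ at a leaf. At an internal node with label $\lambda$, put $\xi=\vartheta_{I'}(1-\eta)/(1+\eta)$. Rescale the two subtrees and choose $h$ so that

$$A:h:B:H_I=(1-\mu^2):\mu\xi(1-\mu^2):\mu\big(2\mu+(1+\mu^2)\xi\big):(1+\mu^2+2\mu\xi).$$

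In these units, $B-h=2\mu^2(1+\mu\xi)>0$ and $H_I+A=2(1+\mu\xi)$. Hence

$$\kappa_I=1/\mu,\qquad\kappa_Ih=\xi A\le(1-\eta)C_{I'}. \tag{19}$$

Let $\xi'=\kappa_IB/H_I$, so that $\vartheta_I=\xi'\vartheta_{I''}$. With $\chi(x)=(1-x)/(1+x)$, direct substitution gives $\chi(\xi')=\lambda^2\chi(\xi)$. In particular, $\xi$, $\xi'$ and $\vartheta_I$ lie in $(0,1]$.

On this interval, $\chi(xy)\le\chi(x)+\chi(y)$. Therefore

$$\chi(\xi)\le\chi(\vartheta_{I'})+\eta,\qquad\chi(\vartheta_I)\le\chi(\vartheta_{I''})+\lambda^2\chi(\xi).$$

Since $\bar\sigma_I=1+\lambda^2\bar\sigma_{I'}+\bar\sigma_{I''}$, induction gives $\chi(\vartheta_I)\le\eta(\bar\sigma_I-1)$ and $\chi(\xi)\le\eta\bar\sigma_{I'}$. As $x\ge1-2\chi(x)$, it follows that $\xi,\xi',\vartheta_I\in[1-1/(2\Lambda_0),1]$. A product of at most $\Lambda_0$ numbers from this interval is at least $1/2$.

Finally, scale the root to length $H$. Since $A/H_I\in[\lambda,\lambda/\xi]$ and $B/H_I=\mu\xi'$, every node satisfies

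$$\ell_IH/2\le H_I\le2\ell_IH,\qquad\sigma_I\le4\bar\sigma_I,\qquad H_I/2\le C_I\le H_I.$$

Thus the leaves have size at most $1$. All leaves and all middle steps $h=\mu\xi A$ have size $\Omega(1)$, and $\sum_I(1+H_I^s)=O(H^s)$. Together with (19) and the finiteness of the label set, these bounds give (7) with $\Lambda=O(\Lambda_0^2)=O(H^{2\epsilon})$. ∎
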